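# Aggregating Bipolar Opinions under Dissent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much dissent can be tolerated when Bipolar Assumption-based Argumentation (ABA) frameworks on $m$ common assumptions are aggregated. Every set that is an extension for all but $t$ of the $n$ agents must be an extension of the aggregate. We admit every aggregation rule that keeps the unanimous attacks and supports and uses only proposed ones. A suitable rule exists exactly when $n>ht$, where $h$ depends only on $m$ and the semantics. We prove that $h$ is $2$ for the well-founded and ideal semantics, $m-O(\log m)$ for set-stable, and $\Theta(m^2)$ for admissible. Up to a factor $O(m^3)$, it is $3^{m/3}$ for preferred and $3^{m/2}$ for complete semantics. The set-stable and admissible upper bounds come from new anonymous polynomial-time rules. The preferred lower bound holds for all rules that keep the set of assumptions fixed, with no axioms. If new assumptions may be added, but may not enter the preserved extensions, then for $n\ge m^3t$ the preferred extensions can be preserved with $m^{\Theta(1+\min\{t,\,m/\log(n/t)\})}$ assumptions, and no fewer suffice.

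## 1 Introduction

A group that merges its members' argumentation frameworks wants the result to retain the positions on which they agree. Chen and Endriss [4] formalised this as *preservation* for Dung's abstract frameworks [11]. They showed that, for several semantics, only dictatorships achieve it among the unanimous, grounded, neutral and independent rules. Chen [3] obtained related results for support relations. Lauren, Belardinelli and Toni [13] moved to Bipolar ABA [7], in which agents may interpret support differently. They analysed quota and oligarchic rules, a study continued in [9].

In this line of work, a position is protected only if *every* agent accepts it. The first open question in [13] is what can be preserved when some agents disagree. The rules studied so far offer little here. With at least four arguments, nomination is the only quota rule preserving admissibility [4], and under nomination one agent can destroy any position with two members by adding an attack.

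We answer this question for all six semantics of [13], without assuming independence, neutrality or anonymity. Our contribution has three parts.

First, we determine the number of agents needed per dissenter (Table 1). The well-founded and ideal semantics, listed among the hardest to preserve in [13], turn out to be the easiest. For preferred and complete semantics, tolerating even one dissenter takes exponentially many agents. Up to a polynomial factor, no way of building a compromise needs fewer agents than simply selecting one agent's framework.

**Table 1.** Bounds on the threshold $h$ for all sufficiently large $m$. A rule that keeps unanimous attacks and supports, and uses only proposed ones, can tolerate $t$ dissenters iff $n>ht$. Starred lower bounds hold for all rules on the same assumptions.

| Property | Lower bound | Upper bound | Theorem |
|---|---|---|---|
| Conflict-free, closed | $1$ | $1$ | 1 |
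| Admissible | $4\lfloor m/8\rfloor^2-1$ | $2m^2$ | 2 |
| Set-stable | $m-2\lceil\log m\rceil$ * | $m$ | 3 |
| Assumption acceptability | $\lfloor (m-2)/4\rfloor$ | $m$ | 4 |
| Well-founded, ideal | $2$ * | $2$ | 5 |
| Preferred | $\Omega(3^{m/3}/m^3)$ * | $3^{m/3}+1$ | 6 |
| Complete | $\Omega(3^{m/2}/m^3)$ | $3^{m/2}+1$ | 6 |

Second, we give anonymous polynomial-time rules for admissible and set-stable extensions. They are optimal up to a constant factor and a factor $1+o(1)$, respectively.

Third, we examine two ways of leaving the model. For preferred semantics we determine how many new assumptions an aggregate needs (Theorem 7). We also show that the two polynomial thresholds become exponential when ABA rules may have several premises (Theorem 8).

The principle that tolerance of dissent is governed by a Helly-type number is not new. It appears in Nakamura's theorem [15], in judgement aggregation [10], and in Byzantine agreement [17]. Our task is to find these numbers for argumentation semantics. This is related to realising [1, 12] and synthesising [16] frameworks with given extensions, but here the parameter is the size of a minimal unrealisable family. Other approaches merge frameworks by minimising distances [6, 8], or vote on the extensions of one fixed framework [5].

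**Structure of the Paper.** Section 2 recalls Bipolar ABA, and Section 3 defines preservation under dissent. Section 4 contains the results and Section 5 concludes. Theorem 7 is proved in the Appendix. Logarithms are binary unless written $\ln$.

## 2 Bipolar ABA

Fix a set $\mathcal A$ of $m$ assumptions. As in the encodings of bipolar argumentation in [7, 13], their contraries $\overline\alpha$ are distinct sentences outside $\mathcal A$. A *Bipolar ABA framework* is then given by a set $R$ of rules of two kinds, which we call *links*:

- a *direct attack* $\overline\beta\leftarrow\alpha$, written $\alpha\to\beta$;
- a *support* $\beta\leftarrow\alpha$, written $\alpha\Rightarrow\beta$.

There are $2m^2$ possible links. We write $\alpha\leftrightarrow\beta$ for a pair of opposite direct attacks.

The *closure* $Cl(\Delta)$ consists of the assumptions reachable from $\Delta$ by zero or more supports, and $\Delta$ is *closed* if $Cl(\Delta)=\Delta$. The set $\Delta$ *attacks* $\beta$ if a member of $Cl(\Delta)$ directly attacks $\beta$. It attacks a set if it attacks one of its members, and it is *conflict-free* if it does not attack itself. It *defends* $\alpha$ if it attacks every closed set that attacks $\alpha$.

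**Definition 1** [7, 13]**.** A set $\Delta\subseteq\mathcal A$ is

- *admissible* if it is closed, conflict-free and defends its members;
- *preferred* if it is maximally admissible;
- *complete* if it is admissible and contains every assumption it defends;
- *set-stable* if it is closed, conflict-free and attacks $Cl(\{\beta\})$ for each $\beta\notin\Delta$;
- *well-founded* if it is the intersection of the complete extensions;
- *ideal* if it is maximal among the admissible sets contained in all preferred extensions.

Without supports these are the usual semantics of abstract argumentation, with set-stable meaning stable. Put
$$Q_R(\beta)=\{\alpha:\ \alpha\to\gamma\text{ for some }\gamma\in Cl(\{\beta\})\}.$$

**Lemma 1.** *Let $\Delta$ be closed in $R$.*

1. *$\Delta$ is conflict-free iff there is no direct attack inside it.*
2. *$\Delta$ defends $\alpha$ iff it meets $Q_R(\beta)$ for every $\beta\to\alpha$.*
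3. *A union of two admissible sets is admissible if there is no direct attack inside it.*

*Proof.* The attacks of a closed set are the direct attacks of its members. This gives (1), and shows that $\Delta$ attacks $Cl(\{\beta\})$ iff it meets $Q_R(\beta)$. A closed set attacks $\alpha$ iff it includes $Cl(\{\beta\})$ for some $\beta\to\alpha$, which gives (2). Unions of closed sets are closed, so (3) follows from (1) and (2). ∎

## 3 Social Choice with Dissent

Agents $1,\dots,n$ hold frameworks $R_1,\dots,R_n$ on $\mathcal A$. An *aggregation rule* $F$ maps each such profile to a framework on $\mathcal A$. It is *grounded* if its output is always contained in $\bigcup_iR_i$. It is *Paretian* if always
$$\textstyle\bigcap_iR_i\ \subseteq\ F(R_1,\dots,R_n)\ \subseteq\ \bigcup_iR_i .$$
These are the unanimity and groundedness axioms of [4]. Throughout, $1\le t<n$.

**Definition 2.** Let $\mathcal P$ be a family of properties of frameworks. A rule *$t$-preserves* $\mathcal P$ if, in every profile, each property in $\mathcal P$ that holds for at least $n-t$ agents holds for the aggregate.

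For a semantics $\sigma$, the family consists of the properties "$\Delta$ is a $\sigma$-extension", one for each $\Delta\subseteq\mathcal A$. We identify such a property with $\Delta$, and call the agents for whom it holds the *believers* in $\Delta$. Different extensions may have different dissenters. Taking $t=0$ would give the notion in [4, 13].

The following is the standard Helly argument (cf. [15, 17]), adapted to Paretian rules.

**Lemma 2.** *There is an integer $h=h(\mathcal P)\ge1$ such that, for all $n>t\ge1$, some Paretian rule $t$-preserves $\mathcal P$ iff $n>ht$. If $\mathcal P\neq\emptyset$ then $h\le|\mathcal P|$. If no framework has more than $E$ of the properties then $h\le E+1$.*

*Proof.* For frameworks $K\subseteq U$, call $\mathcal S\subseteq\mathcal P$ *feasible in* $[K,U]$ if some $R$ with $K\subseteq R\subseteq U$ has all the properties in $\mathcal S$. Let $h$ be the largest size of a minimal infeasible subfamily, over all intervals, or $1$ if there is none. The two upper bounds are immediate.

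Let $n>ht$, and consider the properties that hold for at least $n-t$ agents. Any $h$ of them hold for a common agent. So they contain no minimal infeasible subfamily for $[\bigcap_iR_i,\bigcup_iR_i]$, and a suitable aggregate exists.

Let $n\le ht$, so that $h\ge2$. Take a minimal infeasible family $\{P_1,\dots,P_h\}$ in some interval. For each $j$, choose a framework in that interval with all these properties except $P_j$. Give each chosen framework to at most $t$ agents. A $t$-preserving Paretian rule would return a framework in the interval with all the properties, which is impossible. ∎

We call $h(\mathcal P)$ the *threshold*.

**Definition 3.** An *obstruction of size $k\ge 2$* consists of $k$ frameworks and a subfamily $\mathcal S\subseteq\mathcal P$ such that

- each member of $\mathcal S$ fails in at most one of the frameworks;
- no framework between their intersection and their union has all the properties in $\mathcal S$.

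It is *absolute* if no framework on $\mathcal A$ at all has these properties.

As in the last proof, an obstruction of size $k$ gives $h\ge k$. An absolute one excludes *every* aggregation rule when $n\le kt$.

Our upper bounds allow arbitrary opinions. The obstructions behind Table 1 contain neither supports nor self-attacks. Hence the bounds of the table also hold when self-attacks are forbidden, as in [13], and for abstract argumentation.

## 4 Preservation Results

### 4.1 Conflict-freeness and Closedness

**Theorem 1.** *Conflict-freeness and closedness have threshold $1$.*

*Proof.* Both properties survive the deletion of links. So $\bigcap_iR_i$ has them whenever some agent does. ∎

We do not rely on the preservation theorems of [13]. In particular, nomination does not preserve conflict-freeness of sets that are not closed, contrary to Theorem 1 there. The set $\{\alpha,\beta\}$ is conflict-free in $\{\alpha\Rightarrow\gamma\}$ and in $\{\gamma\to\beta\}$, but not in their union.

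### 4.2 Admissible Extensions

Call a coalition *solid* if every link held by one of its members is held by more than $t$ of its members. Unions of solid coalitions are solid, so there is a largest one.

**Definition 4.** *Trimmed nomination* accepts the links held by some member of the largest solid coalition.

**Theorem 2.** *If $n>2m^2t$, trimmed nomination is Paretian and $t$-preserves admissibility. It is anonymous and computable in polynomial time. For $m\ge8$, the threshold for admissibility is at least $4\lfloor m/8\rfloor^2-1$.*

*Proof.* Start with all agents. While some link has between $1$ and $t$ remaining holders, remove those holders. No member of a solid coalition is ever removed, and the final coalition $C$ is solid. So $C$ is the largest solid coalition. Each step eliminates a link for good, so at most $2m^2t$ agents are removed. Hence $C\ne\emptyset$, and the output $R$ is Paretian. Anonymity is clear.

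Let $\Delta$ be admissible for at least $n-t$ agents. Every link of $R$ is held by a believer in $C$. Thus no support leaves $\Delta$ and no direct attack lies inside it. Suppose $\beta\to\alpha$ is in $R$ with $\alpha\in\Delta$, and let $i\in C$ be a believer holding it. Then $\Delta$ meets $Q_{R_i}(\beta)\subseteq Q_R(\beta)$. By Lemma 1, $\Delta$ is admissible in $R$.

For the lower bound, let $k=\lfloor m/8\rfloor$. Take four layers $L_s$ of size $k$, indexed modulo $4$, and a helper $g_v$ for every $v$ in a layer. Any remaining assumptions are isolated. In every framework of the obstruction, distinct helpers attack each other, and for $v\in L_s$ the helper $g_v$ attacks all of $(L_s\setminus\{v\})\cup L_{s+2}$.

The digraph with all arcs from $L_s$ to $L_{s+1}$, for every $s$, has an Euler tour $v_0,v_1,\dots,v_p$ with $p=4k^2$. Let $e_j$ be the attack $v_{j-1}\to v_j$. For $1\le j<p$, let $R_j$ consist of the helper attacks and $e_{j+1},\dots,e_p$, and put
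$$\Delta_j=\{v_{j-1},v_{j+1},g_{v_j}\}.$$

Take any $R$ between the intersection and the union of these frameworks. The set $\Delta_j$ is conflict-free in $R$, and $g_{v_j}$ attacks all its possible attackers except $v_j$. Hence $\Delta_j$ fails to be admissible exactly when $e_{j+1}\in R$ and $e_j\notin R$. In particular, it fails in $R_i$ only for $i=j$. But $R$ contains $e_p$ and not $e_1$, so some $\Delta_j$ fails in $R$. This is an obstruction of size $p-1$. ∎

### 4.3 Set-stable Extensions

Here it pays to pool the votes for links that have the same effect.

**Definition 5.** The *pooled quota rule* starts with no links. A *class* is a strongly connected component of the digraph of supports accepted so far.

1. Repeat the following round until nothing changes. Simultaneously for all classes $X$ and assumptions $v$: if more than $t$ agents hold some support from $X$ to $v$, accept all proposed supports from $X$ to $v$.
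2. For all final classes $X$ and assumptions $v$: if more than $t$ agents hold some direct attack from $v$ into $X$, accept all proposed direct attacks from $v$ into $X$.

**Theorem 3.** *The pooled quota rule is Paretian, anonymous and computable in polynomial time. It $t$-preserves set-stable extensions if $n>mt$. For large $m$, no aggregation rule $t$-preserves them if $n\le(m-2\lceil\log m\rceil)t$.*

*Proof.* The first sentence is immediate, since $n>t$. Let $\Delta$ be set-stable for at least $n-t$ agents.

The set $\Delta$ stays closed in every round. Indeed, if it is closed before a round, each class lies inside it or is disjoint from it. When supports from a class $X\subseteq\Delta$ to $v$ are accepted, a believer holds one of them, so $v\in\Delta$. In the same way, an accepted direct attack inside $\Delta$ would give one for a believer. So $\Delta$ is closed and conflict-free in the aggregate.

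Let $\beta\notin\Delta$. Following accepted supports outside $\Delta$, we reach a class $X\subseteq Cl(\{\beta\})\setminus\Delta$ from which all accepted supports lead into $X\cup\Delta$. Fix $u\in X$. Each believer has a support path from $u$ to an assumption directly attacked by $\Delta$. This path avoids $\Delta$, which is closed and conflict-free for that believer. So the believer holds either

- a direct attack from some $v\in\Delta$ into $X$, or
- a support from $X$ to some $v\notin X\cup\Delta$.

Label the believer by such a $v$. There are at most $m-1$ labels and more than $(m-1)t$ believers, so some label is used more than $t$ times. It cannot be of the second kind, because step 1 would have accepted a support from $X$ to it. Hence step 2 accepts an attack from $\Delta$ into $X$. Thus $\Delta$ is set-stable in the aggregate.

For the lower bound, put $\ell=\lceil\log m\rceil$ and $k=m-1-2\ell\ge2$. Use assumptions $z,a_0,\dots,a_{k-1}$ and *controls* $\gamma_{d,e}$ for $0\le d<\ell$ and $e\in\{0,1\}$. Let $R_*$ contain $\gamma_{d,e}\leftrightarrow a_j$ whenever bit $d$ of $j$ is $e$. Let $R_j=R_*\cup\{a_j\to z\}$. Write $C_j$ for the set of controls not adjacent to $a_j$, and put $C=\bigcap_jC_j$.

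The set $\Delta_j=\{a_j,z\}\cup C_j$ is set-stable in all these frameworks except $R_j$. The set $\Delta=\{a_0,\dots,a_{k-1}\}\cup C$ is set-stable in all except $R_*$.

Suppose all these sets are set-stable in one framework. There, $Cl(\{z\})\subseteq\bigcap_j\Delta_j=\{z\}\cup C$. The set $\Delta$ attacks $Cl(\{z\})$ but not $C$, so one of its members directly attacks $z$. That member lies together with $z$ in some $\Delta_j$, a contradiction. The obstruction is therefore absolute, of size $k+1$. ∎

### 4.4 Assumption Acceptability

An assumption is *acceptable* under $\sigma$ if it belongs to some $\sigma$-extension. This gives a family of $m$ properties.

**Theorem 4.** *Under preferred, complete, set-stable, well-founded and ideal semantics, the threshold for acceptability lies between $\lfloor(m-2)/4\rfloor$ and $m$.*

*Proof.* Lemma 2 gives the upper bound. Let $k=\lfloor(m-2)/4\rfloor$, which we may assume to be at least $2$. Use assumptions $p,y_0,\dots,y_k$ and $y'_j,u_j,w_j$ for $0\le j<k$, leaving any others isolated. All frameworks contain
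$$y_j\to y'_j\to u_j\to w_j\qquad\text{and}\qquad y_{j+1}\to u_j\qquad(0\le j<k).$$
For $0\le i<k$, the framework $R_i$ also contains $p\to y_j$ for all $j>i$.

Every framework between their intersection and union is acyclic and has no supports. So the five semantics give one and the same extension [11]. It omits $w_j$ exactly when it contains $y_j$ but not $y_{j+1}$. In $R_i$ this happens only for $j=i$. In every framework of the interval, $y_0$ is accepted and $y_k$ is not, so it happens for some $j$. ∎

### 4.5 Well-founded and Ideal Extensions

**Theorem 5.** *For $m\ge2$, well-founded and ideal extensions have threshold $2$. No aggregation rule $t$-preserves them if $n\le2t$.*

*Proof.* A framework has at most one extension of either kind. For ideal extensions this follows from Lemma 1(3). Lemma 2 gives $h\le2$. The frameworks $\emptyset$ and $\{\alpha\to\beta\}$, with their extensions $\mathcal A$ and $\mathcal A\setminus\{\beta\}$, form an absolute obstruction. ∎

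### 4.6 Preferred and Complete Extensions

**Theorem 6.** *The thresholds for preferred and complete extensions satisfy*
$$\Omega(3^{m/3}/m^3)\le h_{\rm pr}\le3^{m/3}+1,\qquad \Omega(3^{m/2}/m^3)\le h_{\rm co}\le3^{m/2}+1 .$$
*The first lower bound holds for all aggregation rules, and the second for all grounded rules.*

The upper bounds use two published results. A graph with at most $m$ vertices has at most $3^{m/3}$ maximal independent sets [14]. An abstract argumentation framework with $m$ arguments has at most $3^{m/2}$ complete extensions [18]. We first show that supports do not raise these numbers.

**Lemma 3.** *A Bipolar ABA framework $R$ has at most $3^{m/3}$ preferred and at most $3^{m/2}$ complete extensions.*

*Proof.* Form the undirected graph of direct attacks on the assumptions that do not directly attack themselves. Preferred extensions are independent in it. By Lemma 1(3), no two of them lie in a common independent set. The first bound follows.

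For the second, let $G$ be the abstract framework on $\mathcal A$ in which $\alpha$ and $\beta$ attack each other iff $\alpha\in Q_R(\beta)$ or $\beta\in Q_R(\alpha)$. We allow $\alpha=\beta$. It suffices to show that every complete extension $\Delta$ of $R$ is complete in $G$.

Put $D=\{\beta:\Delta\cap Q_R(\beta)\neq\emptyset\}$. As $\Delta$ is closed and conflict-free, $D\cap\Delta=\emptyset$. If $\alpha\in\Delta$ and $\beta\in Q_R(\alpha)$, then $\beta$ directly attacks a member of $\Delta$, so $\beta\in D$. Hence $D$ is exactly the set attacked by $\Delta$ in $G$. So $\Delta$ is conflict-free in $G$, and admissible there by symmetry. If $\Delta$ defends $\alpha$ in $G$, then all direct attackers of $\alpha$ in $R$ lie in $D$. Thus $\Delta$ defends $\alpha$ in $R$, and $\alpha\in\Delta$. ∎

For the lower bounds we translate between frameworks and a covering problem. A list of subsets of $V$ *covers* $X\subseteq V$ if one of them includes $X$. It *separates* a family $\mathcal Y$ from a family $\mathcal N$ if it covers every member of $\mathcal Y$ and no member of $\mathcal N$.

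Let $G$ be a simple graph on $V$, viewed as a framework with mutual attacks along its edges. Its preferred extensions are its maximal independent sets. Given $U_1,\dots,U_r\subseteq V$, define $R(G;U_1,\dots,U_r)$ by adding $r+7$ assumptions
$$w,\quad z_1,\dots,z_r,\quad y_0,y_1,y_2,\quad p_0,p_1,p_2$$
and the following attacks:

- $z_j\to w$ for every $j$, and $v\to z_j$ for every $v\in V\setminus U_j$;
- $y_0\to y_1\to y_2\to y_0$, and $y_0\to z_j$ for every $j$;
- $p_i\leftrightarrow\alpha$ for every assumption $\alpha\notin P_i$, where $P_i=\{p_i,y_i,w\}$.

**Lemma 4 (Encoding).** *Let $\sigma$ be preferred or complete, and let $X$ be a non-empty $\sigma$-extension of $G$. Put $X^*=X$ if $U_1,\dots,U_r$ covers $X$, and $X^*=X\cup\{w\}$ otherwise. Then $X^*$ is a $\sigma$-extension of $R(G;U_1,\dots,U_r)$. Each $P_i$ is a preferred extension.*

*Proof.* Each $P_i$ is conflict-free and attacks everything else, so it is preferred.

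The set $X^*$ is conflict-free, and $X$ attacks its neighbours in $G$ and all $p_i$. It attacks all $z_j$ iff it is not covered. So $X^*$ is admissible, and it defends $w$ iff $X$ is not covered.

Suppose $X$ is complete in $G$. Then $X^*$ defends no further vertex of $G$. It defends no $p_i$, since $X$ attacks $p_i$. It attacks no $y_i$, so it defends no $y_i$ or $z_j$. Hence $X^*$ is complete.

Suppose $X$ is preferred in $G$, and let $\Gamma\supseteq X^*$ be admissible. Then $\Gamma$ contains no $p_i$ and no further vertex of $G$. It contains no $y_i$, since it could defend $y_i$ only with $y_{i+1}$ (indices modulo $3$), which $y_i$ attacks. So it does not attack $y_0$ and contains no $z_j$. Therefore $\Gamma\subseteq X\cup\{w\}$, and $w\in\Gamma$ only if $X$ is not covered. Hence $\Gamma=X^*$. ∎

**Lemma 5 (Decoding).** *Let $\mathcal Y,\mathcal N$ be families of subsets of $V\neq\emptyset$, and let $w\notin V$. Let $R$ be any Bipolar ABA framework whose assumptions include $V\cup\{w\}$. Suppose that every $Y\in\mathcal Y$, and every $X\cup\{w\}$ with $X\in\mathcal N$, is a $\sigma$-extension of $R$. Assume that either*

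- *$\sigma$ is complete and no link leaves $w$, or*
- *$\sigma$ is preferred, $\{w\}$ is closed and $\bigcup\mathcal N=V$.*

*Then $\mathcal Y$ is separated from $\mathcal N$ by a list with at most one set for each direct attacker of $w$.*

*Proof.* Take the sets $V\setminus Q_R(\beta)$ for those $\beta$ with $\beta\to w$ and $w\notin Q_R(\beta)$. If $X\in\mathcal N$, then $X\cup\{w\}$ defends $w$, so $X$ meets each such $Q_R(\beta)$. Thus $X$ is not covered.

Let $Y\in\mathcal Y$. In the complete case, $Y$ does not defend $w$. So it misses $Q_R(\beta)$ for some $\beta\to w$, and $w\notin Q_R(\beta)$ by hypothesis.

In the preferred case, each $v\in V$ lies with $w$ in a conflict-free set. So $Y\cup\{w\}$ is closed and has no direct attack inside it. By maximality of $Y$, it is not admissible. Since $Y$ defends its own members, $Y\cup\{w\}$ misses $Q_R(\beta)$ for some $\beta\to w$.

In both cases $Y$ is covered. ∎

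*Proof of Theorem 6.* The upper bounds follow from Lemmas 2 and 3. For the lower bounds we construct families $\mathcal Y$ and $\mathcal N$ that no list of $r\le8$ sets separates. They will become separable when any one of exponentially many members of $\mathcal N$ is dropped.

**Step 1: the graph.** Let $c=3$ for preferred and $c=2$ for complete semantics. Put $\ell=\lceil\log m\rceil$, and let $k$ be the largest even integer with $ck\le m-2\ell-31$. We assume $m$ is large. The set of *colours* is
$$I=\{0,\infty\}\cup(\{1,\dots,c\}\times\{0,1\}),\qquad r=|I|\le8 .$$
The graph $G$ has the following vertices and edges.

- *Blocks* $B_j=\{(j,1),\dots,(j,c)\}$ for $0\le j<k$. Each block is a clique.
- *Controls* $\gamma_{d,e}$ for $0\le d<\ell$ and $e\in\{0,1\}$. The control $\gamma_{d,e}$ is adjacent to all of $B_j$ whenever bit $d$ of $j$ is $e$.
- For each colour $\kappa$, two adjacent *markers* $\nu_\kappa,\nu'_\kappa$.

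Add isolated vertices, also called controls, until $|V|+r+7=m$.

A *selection* is a set of block vertices with at most one from each block. Let $\mathcal X$ be the family of selections of size $b$. For $c=3$ take $b=k$, so that $|\mathcal X|=3^k$. For $c=2$ choose $b\ge1$ with $|\mathcal X|\ge(3^k-1)/k$. Since $ck\ge m-2\log m-O(1)$, in both cases $|\mathcal X|=\Omega(3^{m/c}/m^3)$.

For a selection $X$ and $L\subseteq I$, put
$$[X,L]=X\cup\{\text{controls with no neighbour in }X\}\cup\{\nu_\kappa:\kappa\notin L\}\cup\{\nu'_\kappa:\kappa\in L\}.$$
Let $j'$ be $j$ with its lowest bit flipped. Put $\pi_j=(j',1)$ and $\kappa(j,s)=(s,\,j\bmod2)$. The family $\mathcal Y$ consists of

- (Y1) $[\emptyset,\{\kappa\}]$ for each colour $\kappa$;
- (Y2) $[\{\pi_j\},\{\infty,\kappa(j,1),\dots,\kappa(j,c)\}]$ for each $j$;
- (Y3) $[\{(j,s)\},\{0,\kappa(j,s)\}]$ for each $j,s$.

The family $\mathcal N$ consists of

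- (N1) $[\emptyset,\emptyset]$;
- (N2) $[\{\pi_j,(j,s)\},\{\kappa(j,s)\}]$ for each $j,s$;
- (N3) $[\{\pi_j:j\in J\},\{\infty\}]$ for each set $J$ of $k-b+1$ block indices;
- (N4) $[x,\{0\}]$ for each $x\in\mathcal X$.

Note that $\bigcup\mathcal N=V$.

All these sets are non-empty $\sigma$-extensions of $G$. They are independent, and a vertex with no neighbour in $[X,L]$ either belongs to it or lies in a block missed by $X$. For $c=2$, the block-mate of a vertex of the latter kind also has no neighbour in $[X,L]$. So that vertex is undefended, and $[X,L]$ is complete.

For $c=3$, the set of indices of blocks met by $X$ is empty, or $\{j\}$, or $\{j,j'\}$, or everything. Each missed index therefore has a bit in which it differs from all the met indices. The corresponding control lies in $[X,L]$ and is adjacent to the missed block. So $[X,L]$ is maximal independent.

**Step 2: no list of at most $r$ sets separates $\mathcal Y$ from $\mathcal N$.** Suppose one does. By (Y1), for each colour $\kappa$ it has a member $U_\kappa$ containing all controls, $\nu'_\kappa$, and all $\nu_\lambda$ with $\lambda\ne\kappa$. By (N1), $\nu_\kappa\notin U_\kappa$. So the sets $U_\kappa$ are distinct and exhaust the list. Two facts follow:

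- if $[X,L]$ is covered, then $X\subseteq U_\kappa$ for some $\kappa\in L$;
- if $X\subseteq U_\kappa$, then $[X,\{\kappa\}]$ is covered.

By (N3), there are at least $b$ indices $j$ with $\pi_j\notin U_\infty$. For each of them, (Y2) gives an $s$ with $\pi_j\in U_{\kappa(j,s)}$. Then $(j,s)\notin U_{\kappa(j,s)}$ by (N2), and so $(j,s)\in U_0$ by (Y3). Thus $U_0$ includes a member of $\mathcal X$, contradicting (N4).

**Step 3: one framework for each $x\in\mathcal X$.** Put
$$W_0=x,\qquad W_\infty=\{\pi_j:x\cap B_j=\emptyset\},$$
$$W_{(s,e)}=\{\pi_j:\ j\bmod2=e,\ (j,s)\in x\}\ \cup\ \{(j,s):\ j\bmod2=e,\ (j,s)\notin x\}.$$
Let $U_\kappa$ consist of $W_\kappa$, all controls, and all markers except $\nu_\kappa$. Then $[X,L]$ is covered iff $X\subseteq W_\kappa$ for some $\kappa\in L$.

The sets (Y1)–(Y3) are covered by construction, and (N1) is not. The two parts of $W_{(s,e)}$ lie in blocks of opposite parity. So $W_{\kappa(j,s)}$ contains $\pi_j$ iff $(j,s)\in x$, and contains $(j,s)$ iff $(j,s)\notin x$. Hence no set (N2) is covered. No set (N3) is covered, because $|W_\infty|=k-b$. Among the sets (N4), only $[x,\{0\}]$ is covered. Let $R_x=R(G;(U_\kappa)_{\kappa\in I})$.

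**Step 4: the obstruction.** Put
$$\mathcal S=\mathcal Y\cup\{X\cup\{w\}:X\in\mathcal N\},$$
and add $P_0,P_1,P_2$ in the preferred case. By Lemma 4, every member of $\mathcal S$ is a $\sigma$-extension of $R_x$, except possibly $[x,\{0\}]\cup\{w\}$. So each member fails in at most one $R_x$.

Suppose all members of $\mathcal S$ are $\sigma$-extensions of some $R$.

In the complete case, assume $R\subseteq\bigcup_xR_x$. Then no link leaves $w$, and only the $z_j$ can directly attack $w$.

In the preferred case, let $R$ be an arbitrary framework on $\mathcal A$. Then $\{w\}=P_0\cap P_1$ is closed. Every assumption other than the $z_j$ lies with $w$ in a member of $\mathcal S$, so again only the $z_j$ can directly attack $w$.

In either case Lemma 5 gives a separating list of at most $r$ sets, contradicting Step 2. We have an obstruction of size $|\mathcal X|$. It applies to all grounded rules, and in the preferred case it is absolute. ∎

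The upper bounds can be met without building any compromise. Let $E$ be the largest possible number of extensions, and suppose $n>(E+1)t$. At most $E$ sets have $n-t$ or more believers, since any $E+1$ of them would share a believer. These sets therefore all share a believer, whose framework can be returned. By Theorem 6, this method is optimal up to a factor $O(m^3)$.

### 4.7 New Assumptions

One might hope to escape Theorem 6 by enlarging the language. An *expanding rule* may return a Bipolar ABA framework on any superset of $\mathcal A$, and is subject to no axioms. Preservation keeps its meaning: the same set $\Delta\subseteq\mathcal A$, with nothing added, must be an extension. Let $M(m,n,t)$ be the least $M$ such that some expanding rule $t$-preserves preferred extensions and never uses more than $M$ assumptions.

**Theorem 7.** *There are constants $c_1,c_2>0$ such that, for all large $m$, all $t\ge1$ and all $n\ge m^3t$,*
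$$m^{c_1(1+\tau)}\le M(m,n,t)\le m^{c_2(1+\tau)},\qquad\text{where }\ \tau=\min\Big\{t,\ \frac m{\log(n/t)}\Big\}.$$

So, with $n\ge m^3t$, a fixed number of dissenters can be absorbed by polynomially many new assumptions. In contrast, tolerating a fraction $m^{-3}$ of dissenters in a large electorate requires $2^{\Theta(m)}$ of them.

### 4.8 General ABA

Finally, consider flat ABA frameworks [2] whose rules have the form $\overline\alpha\leftarrow S$ with $S\subseteq\mathcal A$. A set attacks $\alpha$ if it includes the body of such a rule. A set is *stable* if it is conflict-free and attacks every assumption outside it. Stable extensions are preferred and complete, and in particular admissible. Lemma 2 holds with the same proof.

**Theorem 8.** *For these frameworks and $m\ge3$, the thresholds for admissible, complete, preferred and stable extensions all lie between $\binom{m-1}{\lfloor(m-1)/2\rfloor}$ and $2^m$.*

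*Proof.* The upper bound is the number of properties. Fix $z\in\mathcal A$, put $X=\mathcal A\setminus\{z\}$, and let $S$ range over the subsets of $X$ of size $\lfloor(m-1)/2\rfloor$. Let $K$ consist of all rules $\overline\alpha\leftarrow S\cup\{z\}$ with $\alpha\in X\setminus S$. Put $R_S=K\cup\{\overline z\leftarrow S\}$.

The set $X$ is stable in every $R_S$, and $S\cup\{z\}$ is stable in all these frameworks except $R_S$. Take $R$ between their intersection $K$ and their union. If $R$ contains $\overline z\leftarrow S$, then $S\cup\{z\}$ is not conflict-free. If $R=K$, then $X$ is attacked and attacks nothing. In both cases one of our sets is not admissible. ∎

## 5 Conclusion

We have determined, to the precision shown in Table 1, how much dissent each semantics of Bipolar ABA allows a Paretian rule to tolerate. Admissible and set-stable extensions can be protected by anonymous polynomial-time rules, with polynomially many agents per dissenter. Preferred and complete extensions require exponentially many. For preferred semantics this impossibility needs no axioms. Such a result is unavailable under unanimous preservation, where a dictator preserves everything.

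Supports do not change the bounds in Table 1, since our lower bounds use none and our upper bounds allow all. Rules with several premises do change them.

Several questions remain. A factor $O(m^3)$ separates the bounds in Theorem 6, and the constants for admissibility and acceptability are open. Our lower bound for complete semantics uses groundedness, and we have not determined the threshold without it. The frameworks in Theorem 8 have exponentially many rules, so it would also be of interest to bound thresholds for general ABA in terms of the size of the opinions.

## Appendix

*Proof of Theorem 7.* Write $\rho=n/t\ge m^3$, so that $m/\tau=\max\{m/t,\log\rho\}$. Throughout, $m$ is large.

**Upper bound.** Fix a profile, and let $\mathcal S$ be the family of sets that are preferred for at least $n-t$ agents. Call $\Gamma\subseteq\mathcal A$ *excessive* if it properly includes a member of $\mathcal S$, and any two of its elements, equal or not, lie in a common member of $\mathcal S$.

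A *clause* is a pair $(\alpha,Q)$ with $\alpha\in\mathcal A$ and $Q\subseteq\mathcal A$. We call $\alpha$ its *head*. A set *violates* the clause if it contains $\alpha$ and misses $Q$. Agent $i$ has a clause $(\alpha,\{\beta\})$ for each support $\alpha\Rightarrow\beta$ in $R_i$, and a clause $(\alpha,Q_{R_i}(\beta))$ for each attack $\beta\to\alpha$ in $R_i$. This makes at most $2m$ clauses per head. By Lemma 1, a set with no direct attack inside it is admissible for $i$ iff it violates none of these clauses.

Let $\Gamma\supsetneq\Delta\in\mathcal S$ be excessive. For each pair in $\Gamma$, at most $t$ agents hold a direct attack on that pair. So all but $t\,m(m+1)/2+t\le m^2t$ agents believe in $\Delta$ and have no direct attack inside $\Gamma$. By maximality of $\Delta$, the set $\Gamma$ violates a clause of each such agent.

Put $d=\min\{t+1,\lceil4m/\log\rho\rceil\}\le4\tau+1$. Choose a uniformly random committee of $2md\le n$ distinct agents. With positive probability:

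1. each member of $\mathcal S$ has fewer than $d$ dissenters on the committee;
2. each excessive set violates a clause of at least $md$ committee members.

Indeed, (1) is automatic if $d=t+1$. Otherwise it fails with probability at most
$$2^m\binom{2md}{d}\rho^{-d}\le2^m(2em/\rho)^d\le2^m\rho^{-d/2}\le2^{-m}.$$
Condition (2) fails with probability at most
$$2^m\,2^{2md}(m^2/\rho)^{md}\le2^m(4/m)^{md}\le2^{-m}.$$
Fix a committee satisfying both. The aggregate has no supports, and has the following attacks.

- Distinct $\alpha,\beta\in\mathcal A$ attack each other if no member of $\mathcal S$ contains both.
- For each head $\alpha$, each $d$ distinct committee members, and each choice of clauses $(\alpha,Q_1),\dots,(\alpha,Q_d)$, one per member, there is a new assumption $z$. It attacks $\alpha$ and is attacked by all of $Q_1\cup\dots\cup Q_d$.
- There is a new cycle $y_0\to y_1\to y_2\to y_0$. The assumption $y_0$ also attacks every $z$ and every element of $\mathcal A\setminus\bigcup\mathcal S$.

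Each $\Delta\in\mathcal S$ is conflict-free and answers the mutual attacks. If some $z$ attacks $\Delta$, then by (1) one of its $d$ clauses belongs to a believer in $\Delta$, so $\Delta$ attacks $z$. Hence $\Delta$ is admissible.

An admissible $\Gamma\supsetneq\Delta$ contains no $y_i$, and so nothing attacked by $y_0$. It is therefore excessive. By (2), it violates clauses of $d$ distinct committee members with a common head. The corresponding $z$ attacks $\Gamma$ and is not attacked by $\Gamma$, a contradiction. Hence $\Delta$ is preferred.

The number of assumptions is at most
$$m+3+m\binom{2md}{d}(2m)^d\le m+3+m(4em^2)^d=m^{O(1+\tau)}.$$

**Lower bound.** Since $M\ge m$, we may assume $\tau\ge64$. Put
$$k=\lfloor(m-7)/3\rfloor,\qquad q=\lceil3m/\tau\rceil,\qquad a=\Big\lfloor\frac{k\ln k}{16q}\Big\rfloor .$$
Then $k\ge m/4$ and $3\log\rho\le q\le4m/\tau\le k/4$. Consequently $a\le k/2$ and $a-1=\Omega(\tau\log m)$.

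A *design* is a list of $k$ subsets of $[k]=\{1,\dots,k\}$, each of size $q$. It *misses* $T\subseteq[k]$ if one of its sets is disjoint from $T$.

A random $q$-set is disjoint from a fixed $a$-set with probability at least
$$(1-2q/k)^a\ge e^{-4aq/k}\ge k^{-1/4}.$$
By averaging over $k$ independent $q$-sets, some design misses all but a fraction $\eta\le\exp(-k^{3/4})$ of the $a$-sets.

We claim that $\eta\le1/(4\rho)$. This is clear if $4\rho\le\exp(k^{3/4})$. Otherwise $q\ge\ln(4\rho)>k^{3/4}$, so $a\le k^{1/4}\ln k$. Then $\binom ka<\exp(k^{3/4})$, which forces $\eta=0$.

Give each agent an independent, uniformly random permuted copy of this design. Call an $a$-set *good* if at least $n-t$ agents miss it. The expected number of agents that do not miss a fixed $a$-set is at most $t/4$. Applying Markov's inequality twice, with probability at least $1/2$ at least half of the $a$-sets are good.

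An agent misses a fixed set of size $\lceil k/2\rceil$ with probability at most $k2^{-q}$. The probability that some such set is missed by $t$ or more agents is at most
$$2^k\binom nt(k2^{-q})^t\le2^k(e\rho k\,2^{-q})^t\le2^{k-tm/\tau}\le2^{k-m}<\tfrac12 .$$
Here we used $ek\le\rho\le2^{m/\tau}$ and $\tau\le t$. So we can fix designs for which half of the $a$-sets are good, and every $\lceil k/2\rceil$-set is missed by fewer than $t$ agents.

Let $G$ be the perfect matching with edges $u_ju'_j$ for $j\in[k]$. For $T\subseteq[k]$, the set
$$X_T=\{u_j:j\in T\}\cup\{u'_j:j\notin T\}$$
is preferred in $G$. Each agent holds the framework of Lemma 4, built from the sets $V\setminus\{u_j:j\in Q\}$ for $Q$ in that agent's design. We repeat sets as needed to have exactly $m$ assumptions. An agent's list covers $X_T$ iff the agent misses $T$. Put
$$\mathcal Y=\{X_T:\ T\text{ is a good }a\text{-set}\},\qquad\mathcal N=\{X_T:\ |T|=\lceil k/2\rceil\}.$$

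By Lemma 4, all $Y\in\mathcal Y$ and all $X\cup\{w\}$ with $X\in\mathcal N$ have at least $n-t$ believers. So they are preferred in the aggregate. We have $\bigcup\mathcal N=V$ and $\bigcap\mathcal N=\emptyset$. Thus $\{w\}$ is an intersection of closed sets, and is closed. By Lemma 5, a list of at most $M$ sets separates $\mathcal Y$ from $\mathcal N$.

Let $U$ be a set of this list that includes some $X_T\in\mathcal Y$, and put $J=\{j:u_j\in U\}$. Then $U$ includes $X_{T'}$ whenever $T\subseteq T'\subseteq J$. As $U$ includes no member of $\mathcal N$, we get $|J|<k/2$. So $U$ includes at most $\binom{|J|}a\le2^{-a}\binom ka$ members of $\mathcal Y$. Since $|\mathcal Y|\ge\frac12\binom ka$, we conclude that
$$M\ge2^{a-1}=m^{\Omega(\tau)}.$$
∎
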